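# Nearly Optimal Gaussian Coupling and Berry–Esseen Rates for Series M-Estimates with Subpolynomial Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat g$ be an M-estimate in the model $Y_i=g(t_i)+e_i$, based on $q$ series terms and a convex, possibly nonsmooth, loss. Let $h$ be the largest leverage and $a$ the approximation error. We assume that $h+a^2\le n^{-\epsilon}$, that the hat matrix has absolute row sums $n^{o(1)}$, and that the errors are independent, with locally regular densities and scores having all moments. Then $\hat g$ can be coupled with the least squares estimate of a Gaussian model so that all fitted values agree to within $n^{o(1)}(h+a^2)$. Consequently, a linear functional with least squares weights $w$ is within $n^{o(1)}(h+a^2)\|w\|_1/\|w\|_2$ of a normal law in Kolmogorov distance. If the leverages are comparable and $a^2\le h$, this rate is optimal up to the factor $n^{o(1)}$ for every such design and every functional, in the worst case over losses and errors. Under suitable design laws, the results cover trigonometric, polynomial, spline and additive series with up to $n^{1-\epsilon}$ terms.

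*Key words and phrases:* Berry–Esseen bound, Lebesgue constant, M-estimation, quantile regression, series estimation, strong approximation.

## 1. Introduction

We observe

$$Y_i=g(t_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

at nonrandom points $t_i$ of a set $T$, with independent errors. Given functions $z_1,\dots,z_q$ on $T$ and a convex loss $\rho$, a series M-estimate $\hat g$ is any element of their span that minimizes $\sum_i\rho(Y_i-\hat g(t_i))$. Two features of the hat matrix will matter. One is its largest diagonal entry $h\ge q/n$. The other is its largest absolute row sum $\Lambda$, the Lebesgue constant of the design.

Gao and Shi (1997, Theorem 2.1), extending Andrews (1991), proved that a fixed number of linear functionals of $\hat g$ are asymptotically normal. Their loss may be nonsmooth. They require $q^3h\to0$, hence $q^4/n\to0$, and an approximation error $o(n^{-1/2})$. They give no rate of convergence.

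For smooth scores in correctly specified linear models, see Huber (1973), Portnoy (1985) and Mammen (1989); the last of these needs $hn^{1/3}(\log n)^{2/3}\to0$. For nonsmooth scores, the known conditions are as follows, up to logarithms. He and Shao (2000) need $q^3/n\to0$ on regular designs. For quantile regression, Belloni et al. (2019) need about $q^4/n\to0$ with general bases, and Chao, Volgushev and Cheng (2017) need $q^2/n\to0$ with univariate B-splines. The closest work is Cattaneo, Feng and Shigida (2025), on general losses and locally supported bases. Their Bahadur representation needs $q/n\to0$ for piecewise polynomials and $q^2/n\to0$ for splines, and their Gaussian coupling needs $q^3/n\to0$. The last three papers also obtain uniformity over a family of losses, which we do not consider. Luo and Zhou (2026) treat time series.

These results for nonsmooth losses first replace $\hat g$ by a linear statistic. Even for the sample median, that step costs an error of order $h^{3/4}$ (Kiefer (1967)). Gaussian approximations of order nearly $h$ are known for medians of disjoint bins (Brown, Cai and Zhou (2008)) and for regression quantiles in fixed dimension (Portnoy (2012)).

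Our aim is a Gaussian coupling of order nearly $h$ for general convex losses, with bases that need not be local and with $q$ up to $n^{1-\epsilon}$. It yields a Berry–Esseen bound for every linear functional, and for balanced designs we match this bound from below. We use three conditions that Gao and Shi do not: $\Lambda=n^{o(1)}$, local regularity of the error densities, and moments of all orders for the scores. Lebesgue constants play a similar role for least squares in Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015).

The proof reveals the errors gradually through noisy observations, in the spirit of Eldan's (2013) stochastic localization. This produces a martingale that tracks $\hat g$ more closely than the linear statistic does. We compare the two by a De Giorgi iteration on level sets, combined with Maurey's sampling argument (Pisier (1981)). The increments are then made Gaussian by the embedding method of Eldan, Mikulincer and Zhai (2020).

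Section 2 states the approximation and its sharpness. Section 3 applies it to standard series. The Appendix contains the assumptions and proofs.

## 2. Main Results

### 2.1. Gaussian approximation

Let $\psi$ be a derivative of $\rho$. Let $A_i$ be the slope of $x\mapsto E\psi(e_i+x)$ at zero, in the sense of Assumption A.2, and let $\sigma_i^2=\operatorname{Var}\psi(e_i)$. Put $Z(t)=(z_1(t),\dots,z_q(t))^\top$, $Z=(Z(t_1),\dots,Z(t_n))^\top$, $A=\operatorname{diag}(A_i)$, and

$$P=A^{1/2}Z(Z^\top AZ)^{-1}Z^\top A^{1/2},\qquad h=\max_iP_{ii},\qquad \Lambda=\max_i\sum_j|P_{ij}|. \tag{2}$$

For identically distributed errors, $P$ is the ordinary hat matrix. Define also

$$a=\min_\gamma\max_i|g(t_i)-Z(t_i)^\top\gamma|,\qquad \kappa=h+a^2 .$$

Let $g_n$ be the least squares fit, with weights $A_i$, to the values $g(t_i)$. Given $N\sim N(0,I_n)$, let $g^*$ be the same fit to the Gaussian data $g(t_i)+\sigma_iN_i/A_i$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

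In brief, Assumption A.1 requires $\kappa\le n^{-\epsilon}$ and $\Lambda=n^{o(1)}$. Assumption A.2 requires a nondegenerate local expansion of $E\psi(e_i+x)$ and all moments of the scores. Assumption A.3 requires Lipschitz log-densities on the region where $\psi$ varies.

**Theorem 2.1.** *Under Assumptions A.1–A.3, the vector $N$ can be defined on an extension of the probability space so that, w.o.p., every minimizer $\hat g$ satisfies*

$$\max_{i\le n}|\hat g(t_i)-g^*(t_i)|\le n^{o(1)}\kappa . \tag{3}$$

Now let $G$ be a real linear functional, defined on $g$ and the $z_k$, with $G(Z)=(G(z_1),\dots,G(z_q))^\top\ne0$. Its least squares weights are $w=AZ(Z^\top AZ)^{-1}G(Z)$, so that $G(f)=\sum_iw_if(t_i)$ for every $f$ in the span. Put

$$s(G)^2=\sum_i\frac{w_i^2\sigma_i^2}{A_i^2},\qquad \beta(G)=\kappa\,\frac{\|w\|_1}{\|w\|_2},\qquad b(G)=\frac{|G(g_n)-G(g)|}{s(G)} . \tag{4}$$

Thus $b(G)$ is the standardized bias of least squares. For any measurable choice of $\hat g$, write

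$$R(G)=\frac{G(\hat g)-G(g)}{s(G)},\qquad R^*(G)=\frac{G(g^*)-G(g_n)}{s(G)} .$$

The variables $R^*(G)$ are jointly normal, with mean zero and variance one.

**Theorem 2.2.** *Under Assumptions A.1–A.3, let $G_1,\dots,G_m$ be linear functionals with $\log m\le n^{o(1)}$. Then, uniformly over rectangles $\mathcal R\subset\mathbb R^m$,*

$$\big|\Pr\{(R(G_j))_{j\le m}\in\mathcal R\}-\Pr\{(R^*(G_j))_{j\le m}\in\mathcal R\}\big|\le n^{o(1)}\max_j\beta(G_j)+C\sqrt{\log 2m}\,\max_jb(G_j), \tag{5}$$

*where $C$ is an absolute constant.*

**Remark 2.1.** (i) We always have $\beta(G)\le\sqrt n\,\kappa$, which is $o(n^{-1/4})$ under the growth conditions of Gao and Shi. Under Assumptions A.1–A.3, therefore, (5) applied to the coordinates of their standardized functional recovers their Theorem 2.1 with a rate. Functionals with concentrated weights have much smaller $\beta(G)$; see Section 3.

(ii) For i.i.d. errors, $A_1^2\sigma_1^{-2}\sum_i\{g^*(t_i)-g_n(t_i)\}^2$ is $\chi^2_q$. If $\kappa\le n^{-1/2-\epsilon}$, then (3) shows that the Euclidean distance between the two vectors of fitted values tends to zero. If also $q\to\infty$, the same quadratic form in $\hat g$, centred by $q$ and divided by $\sqrt{2q}$, is asymptotically standard normal.

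(iii) The partly linear model $Y_i=x_i^\top\beta_0+g(t_i)+e_i$ is included. Take i.i.d. errors and bounded $x_i$ of fixed dimension, forming the rows of $X$. Suppose that $\tilde X=(I-P)X$ satisfies $\liminf\lambda_{\min}(\tilde X^\top\tilde X/n)>0$. The hat matrix then increases by $\tilde X(\tilde X^\top\tilde X)^{-1}\tilde X^\top$, whose entries are $O(\Lambda^2/n)$, so Assumption A.1 persists. The condition $X^\top Z=0$ of Gao and Shi is not needed.

### 2.2. Sharpness

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.3.** *Let $g=0$.*

(i) *Take any sequence of designs whose ordinary hat matrices satisfy Assumption A.1, and any sequence of functionals $G$. For Huber's loss there are errors satisfying Assumptions A.2 and A.3, with all $A_i$ equal, for which $R(G)\to_DN(0,1)$ only if $\sum_iP_{ii}|w_i|/\|w\|_2\to0$. If moreover $\min_iP_{ii}\ge n^{-o(1)}h$, then for these errors*

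$$\sup_x|\Pr\{R(G)\le x\}-\Phi(x)|\ge n^{-o(1)}\min\{1,\beta(G)\}. \tag{6}$$

(ii) *Let $\rho(x)=|x|$ and $\alpha>0$. There are designs with $\Lambda\le n^\alpha$ that satisfy the rest of Assumption A.1, and i.i.d. errors satisfying Assumptions A.2 and A.3, such that $\hat g(t_1)\to1/8$ in probability.*

**Remark 2.2.** By (6), the power of $h$ in (3) and the index $\beta(G)$ in (5) cannot be improved on any admissible design with comparable leverages. The errors in (i) are not identically distributed in general. The obstruction is the leverage-weighted bias studied by Huber (1973) and Mammen (1989). Part (ii) shows that $\Lambda=n^{o(1)}$ cannot be relaxed to any fixed power of $n$ in Theorem 2.1.

## 3. Standard Series

Let the $t_i$ be drawn independently from a law $\nu$. Suppose that Assumptions A.2 and A.3 hold given the design, uniformly in the design, with $A_i=A(t_i)$. Put $Q=\int Z(t)Z(t)^\top A(t)\,\nu(dt)$ and $k(s,t)=Z(s)^\top Q^{-1}Z(t)$. We assume that, uniformly in $t$,

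$$k(t,t)\asymp q,\qquad \int|k(s,t)|\,\nu(ds)\le n^{o(1)} . \tag{7}$$

In any fixed dimension, (7) holds for the following families.

1. Tensor trigonometric polynomials, with $\nu$ uniform and $A$ constant. This is the logarithmic bound for the Dirichlet kernel.
2. Tensor algebraic polynomials, with $\nu$ the product arcsine law and $A$ constant. The substitution $t=\cos\theta$ reduces this case to the first.
3. Tensor B-splines with quasi-uniform knots, when $A$ and the density of $\nu$ are bounded above and away from zero (Huang (2003)).
4. Additive models built from univariate families of these types, with $\nu$ a product law and $A$ constant. Here $k=1+\sum_j(k_j-1)$, where the $k_j$ are the univariate kernels.

**Corollary 3.1.** *In this setting, let $n^\epsilon\le q\le n^{1-\epsilon}$. Suppose that $g$ is within $O(q^{-\alpha})$ of the span, uniformly on $T$, for some $\alpha>0$. Given $G$, put $v=Z(\cdot)^\top Q^{-1}G(Z)$. Then w.o.p. the design satisfies Assumption A.1, all $P_{ii}$ are of order $q/n$, and*

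$$\beta(G)\le n^{1/2+o(1)}\Big(\frac qn+q^{-2\alpha}\Big)\frac{\|v\|_{L^1(\nu)}}{\|v\|_{L^2(\nu)}} . \tag{8}$$

*In particular, for $G(f)=f(t)$ and conditionally on such a design,*

$$\sup_x|\Pr\{R(G)\le x\}-\Phi(x)|\le n^{o(1)}\Big(\sqrt{q/n}+\sqrt n\,q^{-\alpha-1/2}\Big). \tag{9}$$

**Remark 3.1.** (i) The bound (9) tends to zero for $q=n^\gamma$ whenever $1/(1+2\alpha)<\gamma<1$. Thus every $\alpha>0$ is allowed, whereas the conditions of Gao and Shi need $\gamma<1/4$ and $\alpha>2$.

(ii) Take univariate trigonometric series with $q^{-2\alpha}\le q/n$, and let $G$ be the average over an interval of length $\ell\ge1/q$. Then $\|v\|_{L^2}\asymp\ell^{-1/2}$, and (8) gives $\beta(G)\le n^{o(1)}q\sqrt{\ell/n}$. The admissible $q$ therefore moves from nearly $n^{1/2}$ for global averages to nearly $n$ for local ones.

## A. Appendix

### A.1. Assumptions

The design, the basis, $g$ and the error laws may depend on $n$. The loss is fixed.

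**Assumption A.1.** $Z$ has rank $q$, $\Lambda=n^{o(1)}$, and $\kappa\le n^{-\epsilon}$ for some $\epsilon>0$ and all large $n$.

**Assumption A.2.** The loss $\rho$ is convex, $\psi$ lies between its one-sided derivatives, and the errors are independent. There are constants $C,x_0>0$ such that:

(i) $A_i$ and $\sigma_i^2$ lie in $[1/C,C]$;

(ii) $|E\psi(e_i+x)-A_ix|\le C(x^2+1/n)$ for $|x|\le x_0$;

(iii) $\sup_{i,n}E|\psi(e_i\pm x_0)|^k<\infty$ for every $k$.

**Assumption A.3.** There is a closed interval $J=J_n$, possibly the whole line, such that:

(i) on the $x_0$-neighbourhood of $J$, each $e_i$ has a positive density $f_i$, and the functions $\log f_i$ have a common Lipschitz constant $n^{o(1)}$;

(ii) for each of the half-lines forming the complement of $J$, either $\psi$ is constant on its $x_0$-neighbourhood, or w.o.p. it contains no $e_i$.

Take, for example, a fixed error law with $E\psi(e_1)=0$. Assumptions A.2 and A.3 hold for the quantile loss if the density is positive and Lipschitz near zero. They hold for Huber's loss with threshold $c$ if the same is true near $[-c,c]$, which covers normal, contaminated normal and Cauchy errors. They also hold for $|x|^p$, $p\ge1$, with normal errors and $J=[-\log n,\log n]$.

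### A.2. Lemmas

Throughout, $n$ is large. The letter $K$ denotes a nonrandom sequence with $1\le K=n^{o(1)}$, which may change between occurrences. We write $X\prec y$ if $|X|\le Ky$ w.o.p., and call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

Our bounds are uniform in the indices and depend only on the constants and sequences in the hypotheses. They may therefore be combined over polynomially many indices and used conditionally. If each $L^k$ norm of $X/y$ is polynomially bounded, then $X\prec y$ is equivalent to $\|X\|_{L^k}\le n^{o(1)}y$ for every $k$. By Minkowski's inequality, such bounds can be integrated over a parameter.

We use Bernstein's inequality in the following form (Tropp (2012)). Let $X_i$ be independent centred symmetric matrices of order $p$, with $\|X_i\|\le b$ and $\|\sum_iEX_i^2\|\le s^2$ in operator norm. Then $\|\sum_iX_i\|\le2s\sqrt z+2bz$, except with probability $2pe^{-z}$. The scalar case is $p=1$.

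Let $\mathcal V$ be the range of $P$ and $P_j$ its $j$th column. Then $|P_{ij}|\le h$, $\|P_j\|_2^2\le h$, $\|P_j\|_1\le\Lambda$, $h\ge1/n$ and $\Lambda\ge1$. A vector used as a multiplier stands for a diagonal matrix, and functions indexed by $i$ act coordinatewise. For a vector $d\ge0$, put $[d]=\max_i\sum_j|P_{ij}|d_j$. Since $v=Pv$ on $\mathcal V$,

$$\|v\|_\infty\le\sqrt h\,\|v\|_2,\qquad \sum_id_i|v_i|\le[d]\,\|v\|_1\qquad(v\in\mathcal V). \tag{10}$$

**Lemma A.1.** *Let $X_1,\dots,X_n$ be independent and centred, with variances $V_i$ and with $E|X_i|^k\le C_kK^k$ for every $k$. On an extension of the probability space there is $N\sim N(0,I_n)$ such that $\|P(X-V^{1/2}N)\|_\infty\prec h$.*

**Proof.** It suffices to construct the joint law. By Skorokhod's embedding (Hall and Heyde (1980), Theorem A.1), take $X_i=W_i(\tau_i)$. Here the pairs $(W_i,\tau_i)$ of Brownian motions and stopping times are independent, $E\tau_i=V_i$, and $E\tau_i^k\le C_k'E|X_i|^{2k}$. Put

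$$H_s=P\operatorname{diag}(1\{s<\tau_i\}),\qquad M_s=H_sH_s^\top,\qquad \bar M_s=EM_s .$$

Write $H_s=M_s^{1/2}O_s$, with $O_s$ an orthogonal matrix determined by the set $\{i:\tau_i>s\}$. By Lévy's theorem, $\tilde W=\int O_s\,dW_s$ is a Brownian motion. Moreover,

$$PX=\int_0^\infty M_s^{1/2}\,d\tilde W_s,\qquad \Xi:=\int_0^\infty\bar M_s^{1/2}\,d\tilde W_s\sim N(0,PVP).$$

We may thus write $\Xi=PV^{1/2}N$. Both integrands have range in $\mathcal V$, so each coordinate of $PX-\Xi$ has quadratic variation at most

$$h\int_0^\infty\|M_s^{1/2}-\bar M_s^{1/2}\|^2\,ds .$$

By the Burkholder–Davis–Gundy inequality, it is enough to bound the integral by $n^{o(1)}h$ in every $L^k$.

Fix $s$ and omit it. We have

$$M^{1/2}-\bar M^{1/2}=\frac2\pi\int_0^\infty\Gamma_y\,dy,\qquad \Gamma_y=y^2\{(\bar M+y^2I)^{-1}-(M+y^2I)^{-1}\}.$$

As $M$ and $\bar M$ lie between $0$ and $I$, we have $\|\Gamma_y\|\le\min(1,y^{-2})$. Let $E_y=(\bar M+y^2I)^{-1/2}(M-\bar M)(\bar M+y^2I)^{-1/2}$. This is a sum of independent centred matrices, and Bernstein's inequality applies with both the norm bound and the variance bound equal to $h/y^2$. Hence $\|E_y\|\prec\sqrt h/y$ for $y\ge\sqrt h$.

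Also $\|\Gamma_y\|\le2\|E_y\|$. This follows by inverting $I+E_y$ when $\|E_y\|\le1/2$, and from $\|\Gamma_y\|\le1$ otherwise. Integrating $\min(1,\sqrt h/y,y^{-2})$ gives

$$\|M_s^{1/2}-\bar M_s^{1/2}\|\prec\sqrt h\quad\text{uniformly in }s.$$

Choose $K$ with $\max_i\tau_i\le K$ w.o.p. The range $s\le K$ contributes at most $n^{o(1)}h$ in $L^k$. The range $s>K$ contributes at most $\sum_i\{(\tau_i-K)_++E(\tau_i-K)_+\}$, which is negligible in $L^k$. ∎

The next lemma locates all minimizers near an approximate root of the mean equation.

**Lemma A.2.** *Fix $\eta>0$, and let $\lambda=n^\eta$, $\delta\ge\lambda^8h$, $\tau=\delta/\lambda^2$ and $\Lambda\le K$. Let $\phi_1,\dots,\phi_n$ be independent random nonincreasing functions, bounded by $K$, each taking both signs. Let $c\in\mathcal V$ and $d\ge0$ be nonrandom, with*

$$[d]\le K,\qquad\|P(d-I)P\|\le\lambda^{-2},\qquad\|PE\phi(c)\|_\infty\le K\tau .$$

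*Suppose that, for $|x|\le3\Lambda\lambda\tau$,*

$$|E\phi_i(c_i+x)-E\phi_i(c_i)+d_ix|\le K\tau d_i,\qquad\operatorname{Var}\phi_i(c_i+x)\le K\delta d_i .$$

*Then w.o.p. every minimizer over $\mathcal V$ of $F(u)=-\sum_i\int_0^{u_i}\phi_i(x)\,dx$ satisfies $\|u-c\|_\infty\le\delta$.*

**Proof.** *Step 1: finite approximating sets.* For $1\le m\le n$, put $k_m=\lceil\lambda^3hm\rceil$. Let $\mathcal N_m$ consist of the vectors

$$p=\frac m{k_m}\sum_{r=1}^{k_m}s_rP_{j_r},\qquad s_r\in\{-1,0,1\},$$

that satisfy $\|p\|_\infty\le2\Lambda$. There are at most $(3n)^{k_m}$ of them. Each has $\|p\|_1\le\Lambda m$, $\|p\|_\infty\le hm$ and $\|p\|_2^2\le2\Lambda^2m$.

Let $y\in[-1,1]^n$ vanish outside a set $S$ of size $m$. Independently for each $r$, draw $j_r$ uniformly from $S$, and set $s_r=\operatorname{sign}(y_{j_r})$ with probability $|y_{j_r}|$ and $s_r=0$ otherwise. Then $Ep=Py$. In each coordinate, the summands and the total variance are bounded by $mh/k_m\le\lambda^{-3}$. By Bernstein's inequality, some realization satisfies

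$$\|p-Py\|_\infty\le1/\lambda, \tag{11}$$

and hence belongs to $\mathcal N_m$.

*Step 2: a uniform bound.* Fix an integer $k\ge1$ and vectors $v\in\mathcal V$ and $x\in\mathbb R^n$ with

$$\|v\|_1\le\Lambda,\qquad k\|v\|_\infty\le3\Lambda\lambda^4h,\qquad\|x\|_\infty\le3\Lambda\lambda\tau . \tag{12}$$

By (10), $v^\top\{\phi(c+x)+dx\}$ has mean at most $K\tau$ and variance at most $K\delta\|v\|_\infty$. Both $\sqrt{\delta\lambda^4h}$ and $\lambda^4h$ are at most $\tau$. Bernstein's inequality therefore gives

$$v^\top\{\phi(c+x)+dx\}\le K_1\tau, \tag{13}$$

except with probability $2\exp(-k\log^2n)$. Here $K_1=n^{o(1)}$ does not depend on $k$, $v$ or $x$, and we take $K_1\ge\max(1,[d])$.

Put $\tau_j=(8\Lambda^2K_1)^j\tau$ for $0\le j\le j_0=\lceil1/\eta\rceil+1$. Then $\tau_{j_0}<\lambda\tau/3$. Consider all pairs

$$v=p'/m',\qquad x=\lambda\tau p-3\Lambda\tau_j\operatorname{sign}(v), \tag{14}$$

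with $p\in\mathcal N_m$, $p'\in\mathcal N_{m'}$, $m/\lambda<m'\le m$ and $j<j_0$. Since $\|v\|_\infty\le\min(h,2\Lambda/m')$, they satisfy (12) with $k=k_m$. For each $(m,m',j)$ there are at most $(3n)^{2k_m}$ pairs. So w.o.p. (13) holds for all of them, and we work on this event.

*Step 3: level sets.* Suppose that $\Delta\in\mathcal V$ satisfies $\|\Delta\|_\infty\le\lambda\tau$ and

$$\Delta=sP(\Delta+\hat\phi), \tag{15}$$

where $0\le s\le1$ and $\hat\phi_i$ lies between the one-sided limits of $\phi_i$ at $c_i+\Delta_i$. Let $S_j=\{i:|\Delta_i|>\tau_j\}$. We claim that $|S_{j+1}|\le|S_j|/\lambda$ for $j<j_0$.

If not, put $m=|S_j|$ and $m'=|S_{j+1}|$. Applying (11) to $y=\Delta1_{S_j}/(\lambda\tau)$ gives $p\in\mathcal N_m$ with

$$\|\Delta-\lambda\tau p\|_\infty\le\Lambda\tau_j+\tau\le2\Lambda\tau_j .$$

Applying the construction to $y=\operatorname{sign}(\Delta)1_{S_{j+1}}$ gives $p'\in\mathcal N_{m'}$. Define $v$ and $x$ by (14). Then $v^\top\Delta$ is an average of values $|\Delta_i|$ with $i\in S_{j+1}$, so it exceeds $\tau_{j+1}$.

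We have $x_i<\Delta_i$ when $v_i>0$, and $x_i>\Delta_i$ when $v_i<0$. By monotonicity, $v^\top\hat\phi\le v^\top\phi(c+x)$. Now (15) and (13) give

$$\begin{aligned}\tau_{j+1}&<v^\top(\Delta+\hat\phi)\le K_1\tau+v^\top(\Delta-dx)\\&=K_1\tau+v^\top(\Delta-\lambda\tau p)+\lambda\tau\,v^\top(I-d)p+3\Lambda\tau_j\sum_id_i|v_i|\\&\le K_1\tau+2\Lambda^2\tau_j+2\Lambda^2\tau+3\Lambda^2K_1\tau_j\le\tau_{j+1}.\end{aligned}$$

For the third term we used $v,p\in\mathcal V$ and $\|v\|_2\|p\|_2\le2\Lambda^2\sqrt\lambda$. This contradiction proves the claim. Hence $|S_{j_0}|\le n\lambda^{-j_0}<1$. It follows that no solution of (15) has sup norm in $(\tau_{j_0},\lambda\tau]$.

*Step 4: continuation.* The function $F$ is convex and coercive. For $0\le s<1$, let $\Delta_s$ minimize $sF(c+\Delta)+(1-s)\|\Delta\|_2^2/2$ over $\mathcal V$. This path is continuous and starts at zero. As $s\uparrow1$, it converges to the minimizer of $F(c+\cdot)$ of least Euclidean norm. Its union with the convex set of all minimizers is therefore connected. By the first-order conditions, every point of this union solves (15). By Step 3, the sup norm on it never exceeds $\tau_{j_0}\le\delta$. ∎

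### A.3. Proofs of Theorems

#### A.3.1. Proof of Theorem 2.1

*Step 1: reduction.* Suppose that $(y,\infty)$ is one of the half-lines in Assumption A.3. Whenever $e_i>y$, replace $e_i$ by $y$ plus an independent exponential variable with rate $f_i(y)/\Pr(e_i>y)$. By A.3(i), this rate is at most $K$. Treat a left half-line in the same way. The new errors have positive densities on $\mathbb R$ with $K$-Lipschitz logarithms.

Next truncate $\psi$ at $\pm K$. By A.2(iii), we can choose $K$ so that w.o.p. all the original errors satisfy $|\psi(e_i\pm x_0)|\le K$.

W.o.p., these changes leave all the functions $x\mapsto\psi(e_i+x)$, $|x|<x_0$, unaltered. By A.2(iii), their means and variances change by negligible amounts. On that event, the old and new criteria differ by a constant on the open set of fits $f$ with $\max_i|f(t_i)-g(t_i)|<x_0$. We shall find all minimizers of the new criterion in this set. Convexity then implies that the two criteria have the same minimizers. So we work with the modified loss and errors.

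Parametrize a fit $f$ by $u_i=A_i^{1/2}\{f(t_i)-g_n(t_i)\}$, so that $u$ ranges over $\mathcal V$. Put

$$r_i=A_i^{1/2}\{g(t_i)-g_n(t_i)\},\qquad\bar e_i=A_i^{1/2}e_i,\qquad\bar\sigma_i=A_i^{-1/2}\sigma_i,$$

$$\psi_i(y)=A_i^{-1/2}\psi(A_i^{-1/2}y),\qquad\phi_i(x)=\psi_i(\bar e_i+r_i-x).$$

Then $Pr=0$ and $\|r\|_\infty\le C(1+\Lambda)a\le K\sqrt\kappa$. For small $|r_i-x|$,

$$E\phi_i(x)=r_i-x+O\{(r_i-x)^2+1/n\}. \tag{16}$$

In particular, $\psi_i$ takes both signs. Up to a constant, the criterion is the function $F$ of Lemma A.2, and $g^*$ corresponds to $P\bar\sigma N$. We must show that $\|\hat u-P\bar\sigma N\|_\infty\prec\kappa$ for all minimizers $\hat u$.

*Step 2: gradual observation.* Fix $0<\eta<\epsilon/10$, and put $\lambda=n^\eta$ and $\delta_l=\lambda^{-l}$. Let $L$ be the largest integer with $\delta_L\ge\lambda^8\kappa$. Then $1\le L\le1/\eta$ and $\delta_L<\lambda^9\kappa$. For $l\le L$, put

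$$\theta_l=\lambda\sqrt{\kappa/\delta_l}\le\lambda^{-3}.$$

For $1\le l\le L$, let $U_{il}=\bar e_i+\delta_l\zeta_{il}$, where the $\zeta_{il}$ are new independent variables with density $e^{-|x|}/2$. Let $\mathcal F_l$ be generated by the $U_{ik}$ with $k\le l$, and let $\mathcal F_0$ be trivial. Given $\mathcal F_l$, the $\bar e_i$ are independent, with densities

$$p_{il}(y)\propto p_{i0}(y)\exp\Big(-\sum_{k=1}^l|y-U_{ik}|/\delta_k\Big).$$

Let $\mu_{il}(x)$ and $V_{il}(x)$ be the conditional mean and variance of $\phi_i(x)$, and let $D_{il}=-\mu_{il}'$. Then

$$D_{il}(x)=\int p_{il}(y+x-r_i)\,d\psi_i(y),\qquad V_{il}(x)=\min_z\int\{\psi_i(y)-z\}^2p_{il}(y+x-r_i)\,dy .$$

Both $\mu_{il}(x)$ and $D_{il}(x)$ are martingales in $l$. The function $\log p_{il}$ is $(K/\delta_l)$-Lipschitz, which also forces $p_{il}\le K/\delta_l$. Hence

$$\log D_{il}\text{ and }\log V_{il}\text{ are }(K/\delta_l)\text{-Lipschitz},\qquad D_{il}\le K/\delta_l . \tag{17}$$

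For $l\ge1$, the last factor in $p_{il}$ dominates: $\log p_{il}$ decreases at rate at least $1/(2\delta_l)$ on both sides of $U_{il}$. The distribution function $\Pi$ of $p_{il}$ therefore satisfies $\Pi(1-\Pi)\le2\delta_lp_{il}$. With $\tilde\phi_i$ a conditionally independent copy of $\phi_i$,

$$V_{il}(x)\le K\,E\{|\phi_i(x)-\tilde\phi_i(x)|\mid\mathcal F_l\}=2K\int\{\Pi(1-\Pi)\}(y+x-r_i)\,d\psi_i(y).$$

Thus

$$V_{il}(x)\le K\delta_lD_{il}(x). \tag{18}$$

For $l=0$, compute $\mu_{i0}(0)-\mu_{i0}(\sqrt\kappa)$ from (16) and from (17). This gives $|D_{i0}(0)-1|\le K\sqrt\kappa$. So (18) also holds for $l=0$ at $x=0$.

*Step 3: a martingale that nearly solves the mean equations.* Define

$$c_0=0,\qquad\xi_l=\mu_{l+1}(c_l)-\mu_l(c_l),\qquad c_{l+1}=c_l+P\xi_l,\qquad d_l=D_l(c_l).$$

The vector $c_l$ is $\mathcal F_l$-measurable. We show by induction that, for $l\le L$,

$$[d_l]\prec1,\qquad\|P(d_l-I)P\|\prec\theta_l,\qquad\|P\mu_l(c_l)\|_\infty\prec\lambda\kappa . \tag{19}$$

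The case $l=0$ follows from the bound on $D_{i0}(0)$, from (16) and from $Pr=0$.

Let $l<L$, and condition on $\mathcal F_l$ within the event where (19) holds. Write $\xi=\xi_l$, $d=d_l$ and $B=D_{l+1}(c_l)$. The pairs $(\xi_i,B_i)$ are independent, and

$$E\xi_i=0,\quad|\xi_i|\le K,\quad E\xi_i^2\le K\delta_ld_i,\quad EB_i=d_i,\quad0\le B_i\le K/\delta_{l+1}.$$

Also $\|PdP\|\le2$, $h\le\delta_l$ and $h/\delta_{l+1}\le\theta_l^2$. For each fixed set $S$ and fixed $y\in\mathcal V$, Bernstein's inequality and (10) give

$$\sum_{j\in S}y_j\xi_j\prec\sqrt{\delta_l}\,\|y\|_2,\qquad\|P(B-d)1_SP\|\prec\theta_l,\qquad[B]\prec1 . \tag{20}$$

In the matrix bound, the summands are $(B_i-d_i)P_iP_i^\top$, and both their norms and their total variance are at most $Kh/\delta_{l+1}$. Taking $y$ to be a column of $P$, we obtain

$$\|c_{l+1}-c_l\|_\infty\prec\sqrt{\kappa\delta_l}=\theta_l\delta_{l+1}. \tag{21}$$

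By (17), $|d_{i,l+1}-B_i|\prec\theta_lB_i$. Together with (20), this proves the first two parts of (19) at level $l+1$.

For the third part, (17) and (21) give

$$\mu_{l+1}(c_{l+1})=\mu_l(c_l)+\xi-BP\xi+\omega,\qquad|\omega_i|\prec B_i\kappa\delta_l/\delta_{l+1}=\lambda\kappa B_i .$$

Since $[B]\prec1$, we have $\|P\omega\|_\infty\prec\lambda\kappa$. It remains to bound $P(I-B)P\xi$. With $y=P_k$, its $k$th coordinate is

$$y^\top(I-d)P\xi-\sum_iy_i(B_i-d_i)P_{ii}\xi_i-\sum_{i\ne j}y_i(B_i-d_i)P_{ij}\xi_j .$$

As $\|P(I-d)y\|_2\le K\theta_l\sqrt h$, the first term is $\prec\theta_l\sqrt{h\delta_l}\le\lambda\kappa$ by (20). The second is at most $Kh([B]+[d])\prec h$ in absolute value. The last sum is four times the average, over all subsets $S$ of $\{1,\dots,n\}$, of

$$\sum_{j\notin S}\{P(B-d)1_Sy\}_j\,\xi_j .$$

For fixed $S$, the coefficient vector lies in $\mathcal V$, is independent of $(\xi_j)_{j\notin S}$, and has Euclidean norm $\prec\theta_l\sqrt h$. So this sum is $\prec\lambda\kappa$, uniformly in $S$, and the same is true of the average. This proves (19), since the number of levels is bounded.

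*Step 4: the minimizers are close to $c_L$.* Apply Lemma A.2 given $\mathcal F_L$, with $c=c_L$, $d=d_L$ and $\delta=\delta_L$. Its first three conditions follow from (19), because $\theta_L\le\lambda^{-3}$ and $\tau\ge\lambda^6\kappa$. For $|x|\le3\Lambda\delta/\lambda$, (17) bounds the Taylor remainder by $Kd_ix^2/\delta\le K\tau d_i$, and (17) and (18) bound the variance by $K\delta d_i$. Hence, w.o.p., every minimizer satisfies

$$\|\hat u-c_L\|_\infty\le\lambda^9\kappa . \tag{22}$$

By (21) and (22), $\|\hat u\|_\infty=o(1)$ w.o.p., as required in Step 1.

*Step 5: backward coupling.* For $l=L,L-1,\dots,0$, we construct $N^l\sim N(0,I_n)$, independent of $\mathcal F_l$, such that

$$\|c_L-c_l-PV_l(c_l)^{1/2}N^l\|_\infty\prec\lambda^5\kappa . \tag{23}$$

By (18) and (19), we have $\sum_jP_{ij}^2V_{jl}(c_{jl})\prec h\delta_l$. For $l=L$ we can therefore take any independent $N^L$, as $\sqrt{h\delta_L}\le\lambda^5\kappa$.

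Suppose that $N^{l+1}$ has been constructed. Given $\mathcal F_{l+1}$, the vector

$$P\{V_{l+1}(c_{l+1})^{1/2}-V_{l+1}(c_l)^{1/2}\}N^{l+1}$$

is centred Gaussian. By (17) and (21), its coordinates have variances $\prec\theta_l^2h\delta_{l+1}\le\lambda\kappa^2$. Put

$$X=\xi_l+V_{l+1}(c_l)^{1/2}N^{l+1}.$$

Then (23) at level $l+1$ yields $\|c_L-c_l-PX\|_\infty\prec\lambda^5\kappa$.

Given $\mathcal F_l$, the variable $X_i$ depends only on $(U_{i,l+1},N_i^{l+1})$, and these pairs are independent. It is centred and bounded by $K(1+|N_i^{l+1}|)$. By the law of total variance, its conditional variance is exactly $V_{il}(c_{il})$.

The coupling of Lemma A.1 can be chosen measurably in the laws of the $X_i$, so we may apply it given $\mathcal F_l$. The resulting $N^l$ is conditionally standard normal, hence independent of $\mathcal F_l$, and it satisfies (23).

Finally, $V_{i0}(r_i)-\bar\sigma_i^2$ is negligible, so (17) gives $|V_{i0}(0)^{1/2}-\bar\sigma_i|\le K\sqrt\kappa$. Therefore

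$$\|P\{V_0(0)^{1/2}-\bar\sigma\}N^0\|_\infty\prec\sqrt{\kappa h}\le\kappa .$$

With (22) and (23), this gives $\|\hat u-P\bar\sigma N^0\|_\infty\le n^{10\eta}\kappa$ w.o.p. Such a coupling exists for every small fixed $\eta$. Letting $\eta=\eta_n$ tend to zero slowly enough proves (3). ∎

#### A.3.2. Proof of Theorem 2.2

Since $s(G)\asymp\|w\|_2$, on the event (3) we have, for all $G$ at once,

$$|R(G)-R^*(G)|\le K\beta(G)+b(G).$$

Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017), Lemma A.1) states that a centred Gaussian vector $X\in\mathbb R^p$, $p\ge2$, with unit variances satisfies

$$\Pr(X\le y+t\mathbf 1)-\Pr(X\le y)\le Ct\sqrt{\log p}$$

for all $y\in\mathbb R^p$ and $t>0$. Apply it to the $2m$ variables $\pm R^*(G_j)$. The probability that (3) fails is negligible and is absorbed, because $\beta(G)\ge1/n$. ∎

#### A.3.3. Proof of Theorem 2.3

(i) Take $\psi(x)=\max\{-1,\min(x,1)\}$. Let $s_i=1$ if $w_i\ge0$ and $s_i=-1$ otherwise, and put

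$$e_i=s_i(\varepsilon_i+\zeta_i/\log^2n).$$

Here $\varepsilon_i$ equals $-1/2$ with probability $2/3$ and $2$ with probability $1/3$, $\zeta_i$ has density $e^{-|x|}/2$, and all these variables are independent. Assumptions A.2 and A.3 hold with $J=\mathbb R$, $x_0=1/4$, $A_i=2/3$ and $\sigma_i^2=\sigma^2\to1/2$.

Put $\chi_i=1\{\varepsilon_i=-1/2\}$. Up to negligible terms, $E\psi(e_i)=0$ and $E\chi_i\psi(e_i)=-s_i/3$. Let $\mathcal E$ be the event that $\max_i|\zeta_i|\le(\log^2n)/8$, that $\|P(\chi-\frac23I)P\|\le1/\log n$, and that every minimizer has $\max_i|\hat g(t_i)|\le1/\log n$. It holds w.o.p., by Bernstein's inequality and Theorem 2.1.

Put $u_i=\hat g(t_i)1_{\mathcal E}$. On $\mathcal E$ no residual crosses a corner of $\psi$, so

$$P\chi u=P\psi(e). \tag{24}$$

Since $w\in\mathcal V$, taking expectations gives

$$\tfrac23Ew^\top u=-\sum_iw_iE\{(\chi_i-\tfrac23)u_i\}, \tag{25}$$

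up to a negligible multiple of $\|w\|_2$.

Let $\chi^{(i)}$ and $\psi^{(i)}$ be $\chi$ and $\psi(e)$ with the $i$th entry set to zero. Let $H^{(i)}$ be the Moore–Penrose inverse of $P\chi^{(i)}P$, and let $y_i$ be $(H^{(i)}\psi^{(i)})_i$ truncated to $[-1,1]$. Then $y_i$ is independent of the $i$th observation. On $\mathcal E$ the truncation is inactive, and (24) gives

$$u_i=y_i+H^{(i)}_{ii}\{\psi(e_i)-\chi_iu_i\},\qquad H_{ii}^{(i)}=\{\tfrac32+o(1)\}P_{ii},$$

uniformly in $i$. So $E\{(\chi_i-\frac23)u_i\}=\{-s_i/2+o(1)\}P_{ii}$, up to a negligible term.

The variable $\tilde R=2w^\top u/(3\sigma\|w\|_2)$ equals $R(G)$ on $\mathcal E$. By (25), again up to a negligible term,

$$E\tilde R=\{2^{-1/2}+o(1)\}\sum_iP_{ii}|w_i|/\|w\|_2 . \tag{26}$$

Now resample the $i$th observation. If both samples lie in $\mathcal E$, then (24) shows that $w^\top u$ changes by at most $3|\{(P\chi P)^+w\}_i|$. The squares of these bounds sum to $O(\|w\|_2^2)$. The Efron–Stein inequality therefore gives $\operatorname{Var}\tilde R=O(1)$. If $R(G)\to_DN(0,1)$, then $\tilde R$ is bounded in $L^2$ and $E\tilde R\to0$. By (26), this proves the first assertion.

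For (6), note that $|\tilde R|\le C\sqrt n$, and that $\tilde R\prec1+\beta(G)$ by Theorem 2.1. Up to a negligible term,

$$E\tilde R=\int\{\Phi(x)-\Pr(\tilde R\le x)\}\,dx\le K\{1+\beta(G)\}\sup_x|\Pr\{R(G)\le x\}-\Phi(x)| .$$

When $\min_iP_{ii}\ge h/K$, (26) is at least $\beta(G)/K$. This proves (6).

(ii) We may assume $\alpha\le1$. Let $k$ be the largest odd integer not exceeding $n^{\alpha/4}$, and let $q=k^2+1$. Take $x^\top=k^{-1}(1,\dots,1,0)$ as the first row of $Z$. Let each of the first $k^2$ unit vectors occur $k$ times as a row, and fill the remaining rows with the last unit vector. The leading block of $Z^\top Z$ is $kI+xx^\top$, with inverse $k^{-1}\{I-xx^\top/(k+1)\}$. It follows that $h\le1/k$ and $\Lambda\le k+3$.

Let $e_i=U_i+U_i^2/2$, with $U_i$ independent and uniform on $[-1/2,1/2]$. These errors have median zero and a smooth positive density near zero. Moving one of the first $k^2$ coefficients a distance $t$ from its group median raises that group's loss by at least $t$. It lowers the loss of the first observation by at most $t/k$. So these coefficients equal the group medians.

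The medians are independent, with mean $1/\{8(k+2)\}$ and variance $O(1/k)$. Hence $\hat g(t_1)$ has mean $k/\{8(k+2)\}$ and variance $O(1/k)$. ∎

#### A.3.4. Proof of Corollary 3.1

By (7) and Bernstein's inequality, w.o.p. all eigenvalues of $n^{-1}Q^{-1/2}Z^\top AZQ^{-1/2}$ are within $n^{-\epsilon/3}$ of one. Thus $P_{ii}\asymp q/n$ and $\|w\|_2\asymp n^{-1/2}\|v\|_{L^2(\nu)}$. Moreover, $P_0=n^{-1}A^{1/2}ZQ^{-1}Z^\top A^{1/2}$ has range $\mathcal V$ and satisfies $\|P-P_0\|\le n^{-\epsilon/3}$.

Conditioning on $t_i$ and using (7) and Bernstein's inequality, the $i$th absolute row sum of $P_0$ is $\prec1$. Fix an integer $j>3/\epsilon$. In the identity

$$P=I-(I-P_0)^j+(P-P_0)^j,$$

the last term has operator norm at most $1/n$. Hence $\Lambda\prec1$. Since $\kappa=O(q/n+q^{-2\alpha})$, Assumption A.1 holds.

Let $\bar w=A^{-1/2}w\in\mathcal V$. The vector $w_0=P_0\bar w$ has entries $A_i^{1/2}v(t_i)/n$. The reproducing property of $k$ gives $\sup|v|\le Cq\|v\|_{L^1(\nu)}$, so Bernstein's inequality gives $\|w_0\|_1\prec\|v\|_{L^1(\nu)}$. In the identity

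$$\bar w=\sum_{l=0}^{j-1}(I-P_0)^lw_0+(P-P_0)^j\bar w,$$

the last term has $\ell_1$ norm at most $n^{-1/2}\|\bar w\|_1$. Therefore $\|w\|_1\prec\|v\|_{L^1(\nu)}$, which proves (8).

For evaluation at $t$ we have $v=k(\cdot,t)$, so $\|w\|_1\prec1$ and $s(G)\asymp\sqrt{q/n}$. Also $|g_n(t)-g(t)|\le C(1+\|w\|_1)q^{-\alpha}$. Theorem 2.2 now gives (9). ∎
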